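\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myex}{Example}[section]
\newtheorem{myremark}{Remark}
\newtheorem{myresult}{Result}
\newtheorem{mylemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{A prophet inequality for dynamic pricing with\\ exponential L\'evy martingale demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer with a fixed stock would earn more if it knew future demand. We bound this advantage when the size of each customer segment is a non-increasing forecast multiplied by an exponential L\'evy martingale, such as a driftless geometric Brownian motion. Prices are bounded and are set separately for each segment. For one product, prices that depend only on the remaining stock earn at least half of a clairvoyant's expected revenue, up to an arbitrarily small error. This holds for all volatilities, correlations and horizons, and $1/2$ is the best constant for such rules. For any number of products, sold as substitutable items that each use at most $L$ products, we guarantee the fraction $1/(4L)$. A retailer who knows the demand functions can learn the rule from the stock left over in independent, identically distributed seasons, without observing the market sizes.

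For one product and one segment, with geometric Brownian demand and concave revenue, we also find the exact worst-case performance of the deterministic pricing policy. It is near-optimal at low volatility. Neither it nor the best markdown policy has a guarantee that is uniform in the volatility.
\end{abstract}

\section{Introduction}

Suppose a retailer must sell a fixed stock over a season in which the size of the market moves at random. A shock to the market persists, so it does not average out however large the stock is. Riseth (2017) modelled this situation by multiplying a demand function by a driftless geometric Brownian motion (GBM). In his experiments, a policy that ignores the randomness came within a small fraction of a percent of the solution to the Hamilton--Jacobi--Bellman (HJB) equation. He asked why uncertainty matters so little, whether a monotonicity constraint on prices makes it matter more, and how the model scales to many products. We study these questions in the worst case over demand functions, measuring the cost of uncertainty against a clairvoyant who sees the whole path of the market in advance. A bound of this kind is known as a prophet inequality.

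With Poisson demand and a large stock, a fixed price is nearly optimal (Gallego and van Ryzin, 1994). Less is known when demand is correlated over time. Xu and Hopp (2006) solve the GBM model for isoelastic demand. The work closest to ours is by Chen and Farias (2013), who prove constant-factor guarantees for one product and a family of Gaussian market sizes. Their policy repeatedly re-estimates the market size and re-optimizes the price. For networks with Markovian arrivals, Jiang (2023) obtains a fraction $1/(1+L)$ of the optimal revenue when each sale uses at most $L$ resources. That policy observes the Markov state and is computed by induction over the state space, and its benchmark is the best non-anticipating policy.

Against a clairvoyant, some assumption on the correlation is unavoidable. Alijani et al.\ (2020) show that a random number of customers is enough to rule out any constant guarantee. For a single unit they recover $1/2$ when that number has an increasing hazard rate, and Giambartolomei et al.\ (2024) extend this to wider ageing classes and to low variance. The total demand of a volatile GBM is too dispersed for these conditions. Prices that depend only on stock have guarantees for independent arrivals (Jiang, 2026; Huang, 2026). They also have guarantees for adversarial arrivals (Ball and Queyranne, 2009; Ma and Simchi-Levi, 2020), but those tend to zero as the price range widens.

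Our main result is that two features of Riseth's model suffice for a constant guarantee: the multiplicative shocks are stationary and independent, and the market is not expected to grow. We allow any number of separately priced segments, whose shocks may be correlated and may include jumps. For one product with bounded prices, a rule that raises the price as stock falls earns half of the clairvoyant's expected revenue, up to an arbitrarily small error. No rule based on stock alone can guarantee more in this class of markets. For any number of substitutable products sold singly we obtain $1/4$, and for bundles of up to $L$ products we obtain $1/(4L)$. To our knowledge, these are the first guarantees against a clairvoyant for such markets that are uniform in the volatility, the dimension and the price range.

The rule has an old ancestor. In the models of Prescott (1975) and Dana (1999), stock is spread over several prices so that every unit earns the same expected return. We reach an approximate version of this balance by exponential weights. We then split revenue into a threshold part and a surplus part, as is usual for prophet inequalities (Samuel-Cahn, 1984). The new step is the bound on the clairvoyant, which uses only those price levels that the rule reaches \emph{twice}, on independent parts of the same demand path.

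Section~\ref{sec:model} introduces the market. Section~\ref{sec:problem} defines the pricing rule and states the guarantee, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:impact} returns to the one-product GBM model, to treat the deterministic policy and monotone prices. Section~\ref{sec:ext} covers misspecified markets and discrete customers, and Section~\ref{sec:conc} concludes. The appendix contains the examples that limit the guarantee.

\section{Modelling the market}\label{sec:model}

There are $d$ customer segments, such as regions or sales channels, and the season is $[0,T]$. Let $Z$ be a $d$-dimensional L\'evy process whose coordinates are martingales with jumps no smaller than $-1$. The size of segment $j$ is
\begin{equation}\label{eq:market}
G_j(t)=c_j(t)M_j(t),\qquad \mathrm dM_j(t)=M_j(t-)\dd Z_j(t),\qquad M_j(0)=1 .
\end{equation}
The forecast $c_j\ge0$ is deterministic and non-increasing, and we set it to zero after $T$. The coordinates of $Z$ may depend on each other in any way. Write $D_j=\int_0^TG_j(t)\dd t$.

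We use three standard properties; see Cont and Tankov (2004, Ch.~8) and Protter (2004, Chs.~I--II).
\begin{enumerate}
\item[(M1)] Each $M_j$ is a non-negative martingale.
\item[(M2)] If $\tau$ is a bounded stopping time, then $Z'=Z(\tau+\cdot)-Z(\tau)$ is a copy of $Z$, independent of the past at $\tau$. If $M'$ is built from $Z'$ by \eqref{eq:market}, then $M_j(\tau+u)=M_j(\tau)M_j'(u)$.
\item[(M3)] If $Z^1,\dots,Z^k$ are independent copies of $Z$, then $\sum_\ell Z^\ell(t/k)$ is a copy of $Z$. The process built from it by \eqref{eq:market} is $M_j(t)=\prod_\ell M^\ell_j(t/k)$.
\end{enumerate}
The product formula in (M3) holds because independent L\'evy processes have zero quadratic covariation.

\subsection{Products and offers}

There are $m$ products, with initial stocks $s_e>0$ and total stock $|s|=\sum_es_e$. They are sold as finitely many items. Item $o$ uses one unit of each product in a set $E_o$, where $1\le|E_o|\le L$.

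At each time the retailer makes segment $j$ an offer $a$ from a compact metric space $A_j$. The offer sets prices $p_o(a)\in[0,\bar a]$, and the segment buys item $o$ at rate $q_{jo}(a)G_j(t)$. The functions $p_o$ and $q_{jo}\ge0$ are continuous. We assume that items can be withdrawn, and that doing so does not reduce the demand for other items.
\begin{enumerate}
\item[(S)] For every $a\in A_j$ and every set $O$ of items, some $a'\in A_j$ has $q_{jo}(a')=0$ for $o\notin O$, while $p_o(a')=p_o(a)$ and $q_{jo}(a')\ge q_{jo}(a)$ for $o\in O$.
\end{enumerate}
Independent demands satisfy (S), as do random-utility choice models such as the multinomial logit.

\begin{myex}\label{ex:gbm}
Take one product, one item and one segment, with $c=1$ and $Z=\sigma W$ for a Brownian motion $W$. An offer is a price in a bounded interval, or withdrawal. Then $G(t)=\exp(\sigma W(t)-\sigma^2t/2)$, which is the model of Riseth (2017).
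\end{myex}

\section{Formulation of the pricing problem}\label{sec:problem}

A policy $\alpha$ chooses the offers over time and never sells more than the stock. Let $P(\alpha)$ be its total revenue.

\begin{mydef}[Benchmarks]
The optimal value $v^*$ is the supremum of $\E P(\alpha)$ over policies adapted to $Z$. The clairvoyant value $v^C$ is the supremum over policies that may depend on the entire path of $Z$.
\end{mydef}

\begin{myremark}
Riseth includes a cost $C$ per unsold unit. Up to the constant $-Cs$, this is the same as adding $C$ to every price. With such a cost, our ratios apply to the gain over selling nothing.
\end{myremark}

For a vector $\lambda\in\mathbb R^m_{\ge0}$ of bid prices, put $\lambda(E_o)=\sum_{e\in E_o}\lambda_e$. The surplus function of segment $j$ is
\begin{equation}\label{eq:h}
h_j(\lambda)=\max_{a\in A_j}\sum_o\big(p_o(a)-\lambda(E_o)\big)q_{jo}(a)
=\max_{a\in A_j}\sum_o\big(p_o(a)-\lambda(E_o)\big)^+q_{jo}(a).
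\end{equation}
The second equality follows from (S), by withdrawing the items whose margin is not positive. For the same reason we can fix a maximizer $a_j(\lambda)$ that sells only items with positive margin. The function $h_j$ is non-negative, convex and non-increasing.

On every path and for every $\lambda$, revenue is at most $s\cdot\lambda+\sum_jh_j(\lambda)D_j$. Therefore
\begin{equation}\label{eq:dual}
v^*\le v^C\le\bar v:=\E\inf_{\lambda\ge0}\Big\{s\cdot\lambda+\sum_jh_j(\lambda)D_j\Big\}.
\end{equation}
Any random vector $\Lambda\ge0$, substituted for $\lambda$, gives an upper bound on $\bar v$.

\subsection{Price ladders}

\begin{mydef}[Ladder]
Fix an integer $K\ge2$ and let $\delta=\bar a/K$. A ladder assigns to each product $e$ positive weights $y_{e1},\dots,y_{eK}$ that sum to one. The stock is divided into blocks of sizes $s_ey_{e1},\dots,s_ey_{eK}$, which are sold in this order. Let $N_e(t)$ be the number of blocks sold out by time $t$. The bid price of product $e$ is
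\begin{equation}\label{eq:bid}
\lambda_e(t)=\delta\,(1+N_e(t)),
\end{equation}
and segment $j$ receives the offer $a_j(\lambda(t))$.
\end{mydef}

The offers depend only on current stock. They change at most $mK$ times, so the dynamics are well defined. An exhausted product has a bid price above $\bar a$ and is no longer sold, so the policy is feasible.

\subsection{Learning the block sizes}

Suppose the retailer faces $n$ independent copies of the season, real or simulated, each starting with stock $s$. At the end of season $\nu$, the leftover stock determines
\[
w^\nu_{ei}=i\delta\,\ind\{N_e(T)\ge i\}\in[0,\bar a].
\]
This is the bid price of block $i$ if that block sold out, and zero otherwise. In season $\nu$ the retailer uses the ladder
\begin{equation}\label{eq:hedge}
y^\nu_{ei}\ \propto\ \exp\Big(\frac{\eta}{\bar a}\sum_{\nu'<\nu}w^{\nu'}_{ei}\Big),\qquad \eta=\sqrt{\frac{8\ln K}{n}} .
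\end{equation}
Each product is updated separately. Neither $G$, nor its law, nor the forecast $c$ is used.

\begin{myresult}\label{res:main}
In the model of Section~\ref{sec:model}, let $\gamma=2$ if there is one product, and $\gamma=4L$ otherwise. The revenues $P^1,\dots,P^n$ of the ladders \eqref{eq:hedge} satisfy
\begin{equation}\label{eq:main}
\frac1n\sum_{\nu=1}^n\E P^\nu\ \ge\ \frac{v^C}{\gamma}-\bar a\,|s|\left(\frac1K+\sqrt{\frac{\ln K}{2n}}\right).
\end{equation}
In particular, for every $\varepsilon>0$ some fixed ladder earns at least $v^C/\gamma-\varepsilon$ in expectation.
\end{myresult}

\section{Performance of price ladders}\label{sec:proof}

By \eqref{eq:h}, the revenue of a ladder is $B+U$. Here $B$ is the sum of the bid prices of all units sold, and
\begin{equation}\label{eq:U}
U=\sum_j\int_0^Th_j(\lambda(t))\,G_j(t)\dd t .
\end{equation}
Let $\xi$ be the ladder of a season drawn uniformly from $1,\dots,n$, and run it on a fresh, independent market. The ladder of each season is independent of that season's market. Expectations for this run are therefore averages of the expectations over the $n$ seasons, and the left side of \eqref{eq:main} is $\E B+\E U$. For this run, define
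\begin{equation}\label{eq:beta}
\beta_e=\max_{1\le i\le K}\ i\delta\;\Prob(N_e(T)\ge i).
\end{equation}
We compare both the retailer and the clairvoyant with $s\cdot\beta+\E U$.

\subsection{The retailer}

\begin{mylemma}\label{lem:learn}
$\E B\ge s\cdot\beta-\bar a|s|\sqrt{\ln K/(2n)}$.
\end{mylemma}

\begin{proof}
Counting only the blocks that sell out, season $\nu$ has $B\ge\sum_es_e\sum_iy^\nu_{ei}w^\nu_{ei}$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem~2.2) states that, for every sequence of vectors $w_e^1,\dots,w_e^n\in[0,\bar a]^K$, the weights \eqref{eq:hedge} satisfy
\[
\sum_{\nu}\sum_iy^\nu_{ei}w^\nu_{ei}\ \ge\ \max_i\sum_\nu w^\nu_{ei}-\bar a\sqrt{\tfrac n2\ln K}.
\]
The bound holds for every sequence, so it does not matter that $w^\nu$ depends on $y^\nu$. Divide by $n$ and take expectations. The expected maximum is at least the maximum of the expectations, which is $\beta_e$. Now multiply by $s_e$ and sum over $e$.
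\end{proof}

\subsection{The clairvoyant}

Definition \eqref{eq:beta} gives the tail bound
\begin{equation}\label{eq:tail}
\Prob(\delta N_e(T)\ge x)\le\min(1,\beta_e/x),\qquad x>0 .
\end{equation}
It is tempting to put $\Lambda=\lambda(T)$ in \eqref{eq:dual}. However, \eqref{eq:tail} allows $\E\lambda_e(T)$ to be of order $\beta_e\ln(\bar a/\beta_e)$, which loses a logarithm of the price range. Requiring each level to be reached twice squares the tail and removes the logarithm. Since the market is not expected to grow, waiting for the second occasion costs only a constant factor in $U$.

\begin{mylemma}\label{lem:twice}
Let $\xi$ be any random element independent of $Z$. Let $N(t)\in\{0,\dots,K\}^m$, $t\in[0,T]$, be non-decreasing and right-continuous, with $N(t)$ a measurable function of $\xi$ and of $Z$ on $[0,t]$. Define $\lambda$, $U$ and $\beta$ by \eqref{eq:bid}, \eqref{eq:U} and \eqref{eq:beta}. Then
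\[
\bar v\le\gamma\,(s\cdot\beta+\E U)+\delta|s| .
\]
\end{mylemma}

\begin{proof}[Proof for one product]
We drop the index $e$. For $i=1,\dots,K$, define
\[
\tau_i=\min\big(T,\inf\{t:N(t)\ge i\}\big),\qquad F_i=\{N(T)\ge i\}.
\]
Then $\tau_i$ is a stopping time for the filtration generated by $\xi$ and $Z$, and $F_i$ is known at time $\tau_i$. Let $\xi'$ be an independent copy of $\xi$. Let $\tau_i'$ and $F_i'$ be the same functionals as $\tau_i$ and $F_i$, evaluated on $\xi'$ and the shifted process $Z(\tau_i+\cdot)-Z(\tau_i)$. This second run may use values of $Z$ after time $T$. Put
\[
\Lambda=\delta\Big(1+\sum_{i=1}^K\ind_{F_i\cap F_i'}\Big).
\]
By (M2), $\Prob(F_i\cap F_i')=\Prob(F_i)^2$. Hence \eqref{eq:tail} gives
\begin{equation}\label{eq:mean1}
\E\Lambda\le\delta+\int_0^\infty\min(1,\beta/x)^2\dd x=\delta+2\beta .
\end{equation}

Next let $\Delta_{ji}=h_j(i\delta)-h_j((i+1)\delta)\ge0$. Since $h_j((K+1)\delta)=0$, we have $h_j(\lambda(t))=\sum_i\Delta_{ji}\ind\{t<\tau_i\}$ for $t<T$. Thus
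\begin{equation}\label{eq:layers}
\E U=\sum_{j,i}\Delta_{ji}\,\E\int_0^{\tau_i}G_j(t)\dd t .
\end{equation}
By convexity, $\Delta_{ji}$ is non-increasing in $i$. If exactly $J$ of the events $F_i\cap F_i'$ occur, then $h_j(\Lambda)=\sum_{i>J}\Delta_{ji}$ is the sum of the $K-J$ smallest of these numbers. Consequently
\begin{equation}\label{eq:hLambda}
h_j(\Lambda)\le\sum_i\Delta_{ji}\,\ind_{(F_i\cap F_i')^c}.
\end{equation}

Fix $i$. Outside $F_i\cap F_i'$, at least one of $\tau_i$ and $\tau_i'$ equals $T$, so $D_j\le\int_0^{\tau_i+\tau_i'}G_j(t)\dd t$. With $M'$ as in (M2), the monotonicity of $c_j$ gives
\[
\int_{\tau_i}^{\tau_i+\tau_i'}G_j(t)\dd t\le M_j(\tau_i)\int_0^{\tau_i'}c_j(u)M_j'(u)\dd u .
\]
The integral on the right is independent of $M_j(\tau_i)$ and has the law of $\int_0^{\tau_i}G_j(t)\dd t$. Also $\E M_j(\tau_i)=1$, by (M1). It follows that
\[
\E\big[D_j\ind_{(F_i\cap F_i')^c}\big]\le2\,\E\int_0^{\tau_i}G_j(t)\dd t .
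\]
Together with \eqref{eq:layers} and \eqref{eq:hLambda}, this shows that $\E\sum_jh_j(\Lambda)D_j\le2\,\E U$. Substituting this bound and \eqref{eq:mean1} in \eqref{eq:dual} proves the lemma with $\gamma=2$.
\end{proof}

With several products there is no common time at which to restart. We use (M3) to make the runs simultaneous.

\begin{proof}[Proof for several products]
Let $k=2L$. Take independent copies $(Z^\ell,\xi^\ell)$ of $(Z,\xi)$, for $\ell=1,\dots,k$, with bid prices $\lambda^\ell$. The value $\bar v$ depends only on the law of $G$. By (M3), we may evaluate it on the market
\[
\tilde G_j(t)=c_j(t)\prod_{\ell=1}^kM_j^\ell(t/k).
\]
Let $\Lambda_e$ be the second largest of $\lambda^1_e(T),\dots,\lambda^k_e(T)$, counted with multiplicity.

By \eqref{eq:tail}, $\Lambda_e-\delta$ is stochastically smaller than $\beta_e/V$, where $V$ is the second smallest of $k$ independent uniform variables on $(0,1)$. The density of $V$ is $k(k-1)v(1-v)^{k-2}$, so $\E[1/V]=k$. Hence
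\begin{equation}\label{eq:mean2}
\E\Lambda_e\le\delta+2L\beta_e .
\end{equation}

For each product $e$, at most one index $\ell$ has $\lambda^\ell_e(T)>\Lambda_e$. For each item $o$, at least $k-L=L$ indices therefore satisfy $\lambda^\ell_e(T)\le\Lambda_e$ for all $e\in E_o$. For every price $p$, this implies
\[
\big(p-\Lambda(E_o)\big)^+\le\frac1L\sum_\ell\Big(p-\sum_{e\in E_o}\lambda_e^\ell(T)\Big)^+ .
\]
Insert this in the second form of \eqref{eq:h}, and recall that bid prices do not fall. For every $t\le T$ we obtain
\[
h_j(\Lambda)\le\frac1L\sum_\ell h_j(\lambda^\ell(T))\le\frac1L\sum_\ell h_j(\lambda^\ell(t/k)).
\]
Multiply by $\tilde G_j(t)$ and take expectations. In the term with index $\ell$, the factors $M_j^{\ell'}(t/k)$ with $\ell'\ne\ell$ are independent of the rest and have mean one. As $c_j(t)\le c_j(t/k)$, we find
\[
\E\big[h_j(\Lambda)\tilde G_j(t)\big]\le\frac kL\,\E\big[h_j(\lambda(t/k))\,G_j(t/k)\big].
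\]
After integration over $t\in[0,T]$ and summation over $j$, the right side is at most $(k^2/L)\,\E U=4L\,\E U$. With \eqref{eq:mean2} and \eqref{eq:dual}, this proves the lemma with $\gamma=4L$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
The two lemmas give
\[
\E B+\E U\ \ge\ \frac{\bar v-\delta|s|}{\gamma}-\bar a|s|\sqrt{\frac{\ln K}{2n}},
\]
and \eqref{eq:main} follows from $\bar v\ge v^C$. For the last statement, choose $K$ and then $n$ so that the error is below $\varepsilon$. Some realization of $\xi$ has an expected revenue at least as large as the average.
\end{proof}

\subsection{Limits of the guarantee}

The next result, proved in the appendix, shows how little room there is to improve the one-product guarantee.

\begin{myresult}\label{res:limits}
Consider one product.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, the model of Section~\ref{sec:model} has an instance in which every policy whose offers are functions of current stock earns less than $(1/2+\varepsilon)v^C$ in expectation.
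\item[(ii)] The model has an instance with one segment in which $v^*<0.603\,v^C$.
\item[(iii)] No positive constant holds if the forecast may grow. For $G(t)=\exp(\sqrt2W(t)-t/2)$, whose mean is $e^{t/2}$, the infimum of $v^*/v^C$ over demand functions tends to zero as $T\to\infty$.
\end{enumerate}
\end{myresult}

The instances in (i) and (ii) have jumps. We do not claim that $1/2$ is optimal for GBM markets alone, or that $1/(4L)$ is optimal.

\section{Impact of uncertainty on other policies}\label{sec:impact}

We now return to Example~\ref{ex:gbm}, with $s=T=1$ and $D=\int_0^1G(t)\dd t$. It is convenient to control the demand rate $x=q(a)$. The revenue rate per unit of market size is then a function $r(x)$, and the price is $r(x)/x$.

\subsection{The deterministic policy}

Call $r\ge0$ \emph{regular} if it is continuous and concave on an interval $[0,\bar x]$, has $r(0)=0$ and $r'(0)<\infty$, and has a unique maximizer $x^*>0$. Riseth's deterministic policy $\alpha^D$ acts as if $G$ will stay at its present value. With remaining stock $S(t)$, it chooses
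\[
x(t)=\min\Big\{x^*,\ \frac{S(t)}{(1-t)G(t)}\Big\}.
\]

\begin{myresult}\label{res:det}
Let $\sigma>0$. The infima of $\E P(\alpha^D)/v^*$ and of $\E P(\alpha^D)/v^C$ over regular $r$ both equal
\begin{equation}\label{eq:rho}
\rho(\sigma)=\inf_{g>0}\ \frac{\int_0^1\E\min(G(t),g)\dd t}{\E\min(D,g)} .
\end{equation}
As $\sigma\to\infty$, $\rho(\sigma)\to0$. As $\sigma\to0$, $\rho(\sigma)=1-\kappa\sigma+O(\sigma^2)$, where $\kappa=\max_z\Psi(z)$ and
\[
\Psi(z)=\int_0^1\E(W(t)-z)^+\dd t-\E\Big(\int_0^1W(t)\dd t-z\Big)^+ .
\]
\end{myresult}

Numerical evaluation gives $\kappa\approx0.037$. The formula explains why the loss is small at low volatility, for every regular demand function. In the worst case the policy responds to $G$ at a uniformly random time, while the clairvoyant responds to the time average of $G$. These two distributions are close.

\begin{proof}
The function $\hat r(x)=r(\min(x,x^*))$ is concave, non-decreasing and eventually constant. Hence $\hat r(x)=\int\min(x,u)\,\mu(\mathrm du)$ for a finite measure $\mu$ on $(0,x^*]$. Under $\alpha^D$ we have $-S'\le S/(1-t)$, so $S(t)\ge1-t$. This balancing argument is also used by Chen and Farias (2013). The revenue rate is therefore at least
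\[
G(t)\,\hat r(1/G(t))=\int u\min(G(t),1/u)\,\mu(\mathrm du).
\]
By Jensen's inequality, the clairvoyant earns at most $D\,\hat r(1/D)=\int u\min(D,1/u)\,\mu(\mathrm du)$. Thus $\E P(\alpha^D)\ge\rho v^C\ge\rho v^*$.

Conversely, fix $u=1/g$ and $\bar x>u$. On $[0,\bar x]$ take $r(x)=\min(x,u)+\varepsilon(x-x^2/(2\bar x))$, so that $x^*=\bar x$. The constant rate $u$, used while stock lasts, shows that $v^*\ge\E\min(1,uD)$. On the other hand,
\[
P(\alpha^D)\le\varepsilon+\int_0^1\min\Big(\frac{S(t)}{1-t},\,uG(t)\Big)\dd t ,
\]
and $S(t)=1-t$ throughout on the event $\min_tG(t)\ge1/\bar x$. Let $\varepsilon\to0$ and $\bar x\to\infty$. By dominated convergence, the expectation of the right side tends to $\int_0^1\E\min(1,uG(t))\dd t$. This proves \eqref{eq:rho}.

For large $\sigma$, take $g=\sigma^{-2}$ and divide the numerator and denominator by $g$. Since $\min(\sigma^2G,1)\le\sigma\sqrt G$, the numerator is at most $\int_0^1\min(1,\sigma e^{-\sigma^2t/8})\dd t$, which tends to zero. The denominator is $\E\min(\sigma^2D,1)$. It is positive and non-decreasing in $\sigma$, because $\sigma^2D$ has the law of $\int_0^{\sigma^2}e^{W(t)-t/2}\dd t$.

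For small $\sigma$ and $g<1/2$, the ratio is at least $\min_t\Prob(G(t)\ge1/2)=1-O(\sigma^2)$, by Chebyshev's inequality. For $g=1+\sigma z\ge1/2$, we use $\E|G(t)-1-\sigma W(t)|=O(\sigma^2)$. Uniformly in $z$, the denominator exceeds the numerator by $\sigma\Psi(z)+O(\sigma^2)$. The denominator is bounded away from zero and equals $1+O(\sigma(1+|z|))$. The function $\Psi$ is continuous, non-negative and even, with Gaussian decay, so $(1+|z|)\Psi(z)$ is bounded. The ratio is therefore $1-\sigma\Psi(z)+O(\sigma^2)$ uniformly, and the expansion follows.
\end{proof}

\subsection{Monotone prices}

With Poisson demand and a large stock, little is lost by making prices monotone in either direction (Chen and Jasin, 2022). Here the two directions differ.

If $\lambda<\lambda'$, adding the optimality inequalities for $a(\lambda)$ and $a(\lambda')$ gives $q(a(\lambda'))\le q(a(\lambda))$. With a strictly decreasing demand function, a ladder therefore never lowers the price. By Result~\ref{res:main}, a ban on price cuts costs at most a factor two at any volatility.

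A ban on price rises has no such bound. By a markdown policy we mean an adapted, right-continuous and non-increasing price, at which all demand is served while stock lasts.

\begin{myresult}\label{res:markdown}
For every $\sigma>0$, Example~\ref{ex:gbm} admits a demand function with concave revenue, on a compact price interval, for which every markdown policy $\alpha$ has
\[
\E P(\alpha)\le\frac{9e}{\ln(1+\sigma^2/2)}\,v^* .
\]
\end{myresult}

The bound decays slowly. Its purpose is to rule out a guarantee that is uniform in $\sigma$.

\begin{proof}
Rescale time so that $T=\sigma^2/2$ and $G(t)=\exp(\sqrt2W(t)-t)$. Let
\[
r(x)=\frac1{2+\ln(1/x)},\qquad e^{-2T}\le x\le1 .
\]
This function is increasing and concave, and the price $r(x)/x$ is strictly decreasing. Define a measure by $\mathrm d\mathbb Q=G(T)\dd\Prob$. For adapted $f\ge0$ we have $\E\int_0^TGf\dd t=\E_{\mathbb Q}\int_0^Tf\dd t$. By Girsanov's theorem, $\ln G(t)=\sqrt2\tilde W(t)+t$ for a $\mathbb Q$-Brownian motion $\tilde W$.

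First use the rate $x(t)=e^{-2t}$. Stock is then consumed at rate $\exp(\sqrt2\tilde W(t)-t)$. By Dufresne (1990), the integral of this process over $[0,\infty)$ is distributed as the reciprocal of a standard exponential variable. The stock thus lasts until $T$ with $\mathbb Q$-probability at least $1/e$, and
\[
v^*\ge\frac1e\int_0^T\frac{\mathrm dt}{2+2t}=\frac{\ln(1+T)}{2e}.
\]

It remains to show that a markdown policy earns at most $9/2$. Its rate $x(t)$ is non-decreasing. Let $\theta$ be the first time at which $x(t)G(t)\ge1$, or the end of sales if that comes earlier. Any sale after $\theta$ has a price of at most $r(x(\theta))/x(\theta)\le G(\theta)/2$. These sales earn at most $1/2$ in expectation.

For $t\le t'<\theta$ we have $x(t)\le x(t')<1/G(t')$. Letting $t'\uparrow\theta$ gives $x(t)\le\min(1,1/G(\theta))$. The expected revenue before $\theta$ is therefore at most
\[
\E_{\mathbb Q}\frac{\theta}{2+\ln^+G(\theta)}.
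\]
Put $Y=\sup_{t\le T}(t/2-\ln G(t))$. Then $\theta\le2\ln^+G(\theta)+2Y$, so the fraction is at most $2+Y$. Under $\mathbb Q$, $Y$ is the maximum of a Brownian motion with drift $-1/2$ and variance rate $2$. Hence $\mathbb Q(Y>y)\le e^{-y/2}$ and $\E_{\mathbb Q}Y\le2$. The total is at most $1/2+4$.
\end{proof}

\section{Extensions of the model}\label{sec:ext}

Lemma~\ref{lem:twice} does not ask how the process $N$ is generated. This gives two further guarantees for the same rule \eqref{eq:hedge}.

\subsection{Bounded departures from the model}

Suppose only that $c_jM_j\le G_j\le\Gamma c_jM_j$ for a constant $\Gamma\ge1$, where $G(t)$ is a function of $Z$ on $[0,t]$ and of randomness independent of $Z$. This allows a bounded seasonal, mean-reverting or regime-switching factor. Then \eqref{eq:main} holds with $\gamma\Gamma$ in place of $\gamma$.

To see this, include the extra randomness in $\xi$. Apply Lemma~\ref{lem:twice} to the market $cM$, with the process $N$ that the ladder generates in the true market. The quantity \eqref{eq:U} is no larger for $cM$ than for $G$, while $\bar v$ for $G$ is at most $\Gamma$ times $\bar v$ for $cM$. Lemma~\ref{lem:learn} is unchanged.

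\subsection{Discrete customers}

Let the stocks be integers. Suppose that segment $j$ buys single units of item $o$ at the jumps of a point process with intensity $q_{jo}(a)G_j(t)$, driven by Poisson random measures independent of $Z$. The clairvoyant foresees $Z$ but not the individual purchases. Then \eqref{eq:main} holds with the additional error $m\bar a$.

Indeed, conditioning on $Z$ and compensating the point processes shows that $v^C\le\bar v$. Compensation also shows that the ladder's expected revenue is $\E B+\E U$, where each unit is charged the bid price in force just before its sale. Lemma~\ref{lem:twice} applies once the Poisson measures are included in $\xi$. Finally, the contribution of product $e$ to $B$ is a left Riemann sum, with unit steps, of its bid price as a function of cumulative sales. That function is non-decreasing and at most $\bar a$ on $[0,s_e)$. The sum thus falls short of the integral by at most $\bar a$, and Lemma~\ref{lem:learn} loses at most $m\bar a$.

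\section{Conclusion}\label{sec:conc}

When demand is driven by stationary, independent multiplicative shocks and is not expected to grow, perfect foresight is worth at most a factor two for one product. For substitutable items made of up to $L$ products, it is worth at most a factor $4L$. A retailer can approach these bounds with prices that depend only on stock, without solving an HJB equation or estimating the market.

In Riseth's model, the deterministic policy is near-optimal at low volatility for every regular demand function. As the volatility grows, the worst-case ratios of that policy and of the best markdown policy tend to zero, whereas rising prices keep the factor $1/2$.

Two questions remain. The best one-product constant for policies that observe the market lies between $1/2$ and $0.603$, and we have not determined it. We also do not know the correct dependence on $L$ for bundles.

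\appendix
\section*{Appendix: Proof of Result~\ref{res:limits}}

Throughout, the stock is $s=1$.

\paragraph{Part (i).}
Fix $d$, $T$ and $b\ge2$. Segment $j$ is either closed, or open at price $b^j$ with $q=1$. For $i=1,\dots,d$, shocks of type $i$ arrive according to independent Poisson processes $X_i$ of rate $b^{-i}$. With $\omega=b/(b-1)$, set
\[
G_j(t)=b^{-j}e^{-\omega t}\,b^{\,j(X_j(t)+\dots+X_d(t))}.
\]
The mean of $G_j$ is non-increasing, because $(b^j-1)\sum_{i\ge j}b^{-i}\le\omega$. So $G$ has the form \eqref{eq:market}, with $Z_j$ equal to $b^j-1$ times the compensated process $X_j+\dots+X_d$.

Let $H_j$ be the event that exactly one shock occurs in $[0,T]$ and that it has type $j$. On $H_j$, segments $1,\dots,j$ all have size $e^{-\omega t}$ after the shock.

If there is no shock, the clairvoyant opens every segment. This is feasible since $\sum_jb^{-j}\le1$, and it earns $d\int_0^Te^{-\omega u}\dd u$. On $H_j$, with the shock at time $t$, the clairvoyant opens only segment $j$, starting at $t$. It sells $\int_t^Te^{-\omega u}\dd u\le1$ units at price $b^j$. As $b\to\infty$, the probability of no shock tends to one, and the shock time on $H_j$ has density $(1+o(1))b^{-j}$. Hence
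\begin{equation}\label{eq:lowerC}
\liminf_{b\to\infty}v^C\ge d\int_0^T(1+u)e^{-u}\dd u .
\end{equation}

Now take a policy that opens the set $O(x)$ of segments when the stock is $x$. Before the first shock of type $j$ or higher, segment $j$ yields revenue at most $1$. The probability that such a shock occurs but $H_j$ fails is $O(b^{-j-1})$. Segment $j$ never yields more than $b^j$, so this event contributes $O(1/b)$.

On $H_j$, after the shock, the share of sales that goes to segment $j$ at stock level $x$ is at most
\[
\phi_j(x)=\frac{\ind\{j\in O(x)\}}{|O(x)\cap\{1,\dots,j\}|},
\]
where $0/0=0$. The segment then buys at most $\int_0^1\phi_j(x)\dd x$. We have $b^j\Prob(H_j)\le T$ and $\sum_j\phi_j(x)\le1+\frac12+\dots+\frac1d$. The expected revenue is therefore at most
\[
d+T(1+\ln d)+O(1/b),
\]
uniformly over these policies. Compare this with \eqref{eq:lowerC}, whose integral tends to $2$ as $T\to\infty$. Choosing $T$ large, then $d$, and then $b$ proves (i).

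\paragraph{Preliminaries for parts (ii) and (iii).}
Both parts use one segment and an increasing concave function $r$ on $[0,\infty)$ with $r(0)=0$. Put $h(\lambda)=\sup_{x\ge0}\{r(x)-\lambda x\}$ and $D_T=\int_0^TG(t)\dd t$. To make the set of offers compact, restrict $x$ to $\{0\}\cup[1/R,R]$. The clairvoyant can use $x=1/D_T$ whenever this rate is allowed, so
\begin{equation}\label{eq:trunc}
\liminf_{R\to\infty}v^C\ge\E[D_T\,r(1/D_T)].
\end{equation}
Let $\lambda(t)$ be a non-negative martingale. For adapted cumulative sales $Y\le1$, we have $\E\int_0^T\lambda\dd Y=\E[\lambda(T)Y(T)]\le\lambda(0)$. Consequently, for every $R$,
\begin{equation}\label{eq:online}
v^*\le\lambda(0)+\E\int_0^Th(\lambda(t))\,G(t)\dd t ,
\end{equation}
where the integrand is zero when $G(t)=0$.

\paragraph{Part (ii).}
Let $X$ be a Poisson process of rate one, with first jump $\zeta$. Take $c=1$ and $Z(t)=t-X(t)$, so that $G(t)=e^t\ind\{t<\zeta\}$. With $\lambda=G$ in \eqref{eq:online}, for every $T$,
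\[
v^*\le V:=1+\int_0^\infty h(e^t)\dd t .
\]
Let $\vartheta=0.603$ and $f(u)=-\ln(1-u)-u$. Define $r$ by
\[
r'(x)=\exp\big(\vartheta f(1/(1+x))\big).
\]
This derivative is decreasing, and it is of order $x^{-\vartheta}$ near zero. As $T\to\infty$, $D_T$ increases to $D_\infty=e^\zeta-1$. The variable $u=1-e^{-\zeta}$ is uniform on $(0,1)$, with $D_\infty=f'(u)$ and $r'(1/D_\infty)=e^{\vartheta f(u)}$. From $r(x)=xr'(x)+h(r'(x))$ we obtain
\[
\E[D_\infty r(1/D_\infty)]=\int_0^1e^{\vartheta f(u)}\dd u+\int_0^1h(e^{\vartheta f(u)})f'(u)\dd u .
\]
The left side is finite, since $\E D_\infty^\vartheta<\infty$. The second integral equals $(V-1)/\vartheta$. The first equals
\[
e^{-\vartheta}\sum_{i\ge0}\frac{\vartheta^i}{i!\,(i+1-\vartheta)},
\]
and the first four terms already give more than $1.661>1/\vartheta$. Thus $\E[D_\infty r(1/D_\infty)]>V/\vartheta$. The function $D\mapsto Dr(1/D)$ is non-decreasing. By monotone convergence and \eqref{eq:trunc}, $v^C>v^*/\vartheta$ for large $T$ and $R$.

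\paragraph{Part (iii).}
Take $r(x)=\sqrt x$, so that $h(\lambda)=1/(4\lambda)$. For the given market, $\sqrt{G(t)}$ is a martingale. The choice $\lambda(t)=\frac12\sqrt{TG(t)}$ in \eqref{eq:online} gives $v^*\le\sqrt T$. On the other hand,
\[
D_T\,r(1/D_T)=\sqrt{D_T}=\int_0^T\frac{G(t)}{2\sqrt{D_T-D_t}}\dd t .
\]
The ratio $(D_T-D_t)/G(t)$ is independent of $G(t)$ and has the law of $D_{T-t}$. Moreover $D_{T-t}\le D_\infty<\infty$ almost surely, because $\ln G$ has negative drift. It follows that $\E\sqrt{D_T}\ge\frac T2\,\E[D_\infty^{-1/2}]$, where the last expectation is positive. By \eqref{eq:trunc}, a large enough $R$ for each $T$ gives $v^*/v^C=O(T^{-1/2})$.\hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alijani, R., Banerjee, S., Gollapudi, S., Munagala, K. and Wang, K. (2020), `Predict and match: prophet inequalities with uncertain supply', \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 4(1).
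\item Ball, M. O. and Queyranne, M. (2009), `Toward robust revenue management: competitive analysis of online booking', \emph{Operations Research} 57, 950--963.
\item Cesa-Bianchi, N. and Lugosi, G. (2006), \emph{Prediction, Learning, and Games}, Cambridge University Press.
\item Chen, Y. and Farias, V. F. (2013), `Simple policies for dynamic pricing with imperfect forecasts', \emph{Operations Research} 61, 612--624.
\item Chen, Y. and Jasin, S. (2022), `Simple monotonic readjustment policies with applications to markdown pricing and pricing in the presence of strategic customers', \emph{Operations Research}, doi:10.1287/opre.2020.0774.
\item Cont, R. and Tankov, P. (2004), \emph{Financial Modelling with Jump Processes}, Chapman \& Hall/CRC.
\item Dana, J. D. (1999), `Equilibrium price dispersion under demand uncertainty: the roles of costly capacity and market structure', \emph{RAND Journal of Economics} 30, 632--660.
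\item Dufresne, D. (1990), `The distribution of a perpetuity, with applications to risk theory and pension funding', \emph{Scandinavian Actuarial Journal}, 39--79.
\item Gallego, G. and van Ryzin, G. (1994), `Optimal dynamic pricing of inventories with stochastic demand over finite horizons', \emph{Management Science} 40, 999--1020.
\item Giambartolomei, G., Mallmann-Trenn, F. and Saona, R. (2024), `IID prophet inequality with random horizon: going beyond increasing hazard rates', arXiv:2407.11752.
\item Huang, Z. (2026), `How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities', arXiv:2611.35365.
\item Jiang, J. (2023), `Constant approximation for network revenue management with Markovian-correlated customer arrivals', arXiv:2305.05829.
\item Jiang, J. (2026), `Competitive analysis of stock-based thresholds via prophet inequalities in continuous time', arXiv:2608.12073.
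\item Ma, W. and Simchi-Levi, D. (2020), `Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios', \emph{Operations Research} 68, 1787--1803.
\item Prescott, E. C. (1975), `Efficiency of the natural rate', \emph{Journal of Political Economy} 83, 1229--1236.
\item Protter, P. (2004), \emph{Stochastic Integration and Differential Equations}, 2nd edn, Springer.
\item Riseth, A. N. (2017), `Dynamic pricing in retail with diffusion process demand', arXiv preprint, September 2017.
\item Samuel-Cahn, E. (1984), `Comparison of threshold stop rules and maximum for independent nonnegative random variables', \emph{Annals of Probability} 12, 1213--1216.
\item Xu, X. and Hopp, W. J. (2006), `A monopolistic and oligopolistic stochastic flow revenue management model', \emph{Operations Research} 54, 1098--1109.
\end{list}

\end{document}
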